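# WHICH EQUILIBRIUM DOES SPADE LEARN? PAYOFF-BASED PLAY AGAINST A POPULATION THAT SEES ACTIONS THROUGH NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decision-dependent games, the payoff-based algorithm SPADE reaches the performative-stable equilibrium (PSE) if the data respond to the players' intended actions. It reaches the Nash equilibrium (NE) if the data respond to the perturbed actions they deploy. We ask which outcome occurs when the population generating the data must infer the actions from signals with noise level $s$. For every $s>0$ and every population whose estimation error vanishes, the limit is the PSE. Against a Bayesian population and for small $s$, SPADE first approaches the NE and then, over a time of order $s^{-4}$, slides to the PSE along an explicit curve. Holding the $t$-th perturbation for $t^\beta$ rounds restores the NE if $\beta>1/2$, and this threshold is sharp. Finally, against a Bayesian population, the minimax mean squared error after $T$ rounds is $\Theta(T^{-1/2})$ for the NE but $\Theta(\min\{1,\,T^{-1/2}+1/(s^2T)\})$ for the PSE.

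## 1 INTRODUCTION

Prices, lending rules and rankings change the behavior of the people they are applied to. *Performative prediction* (Perdomo et al., 2020) models this by letting the data distribution depend on the decision. With several competing decision makers there are two standard solution concepts (Narang et al., 2023; Yan & Cao, 2024). At a *Nash equilibrium* (NE), each player accounts for the effect of its own deviation on the data. At a *performative-stable equilibrium* (PSE), each treats the data as fixed.

Our starting point is SPADE (Anonymous, 2026), a decentralized method for such games with coupled constraints. Each player perturbs its action at random and updates from the cost it observes. That paper proves convergence to the PSE when the data ignore the perturbations, which it justifies by a simulator or a "sticky" environment. Under the name SPADE-NE, it proves convergence to the NE when the data follow the perturbations exactly.

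The players execute identical updates in these two theorems, so the environment selects the equilibrium. A real population cannot see intended actions, and it sees deployed ones imperfectly. *Which equilibrium is learned when the population has to estimate the deployed action?*

One might expect an accurate estimate to give the NE. We show that it gives the PSE. An accurate estimator must average out its observation noise, and in doing so it averages out the players' experiments.

| Work | Data respond to | Target | Mean squared error |
|---|---|---|---|
| Anonymous (2026), SPADE | intended action | PSE | $O(T^{-1/4})$, time-averaged |
| Anonymous (2026), SPADE-NE | deployed action | NE | $O(T^{-1/4})$, time-averaged |
| Theorem 1 | any accurate estimate | PSE | tends to $0$ |
| Theorem 3 | Bayesian estimate | curve from NE to PSE | $O(T^{-1/4})$, uniformly in $s$ |
| Theorem 5 | Bayesian estimate | NE | $\Theta(T^{-1/2})$ |
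| Theorem 5 | Bayesian estimate | PSE | $\Theta(\min\{1,T^{-1/2}+1/(s^2T)\})$ |

Table 1: One-point payoff feedback with coupled constraints. Our upper bounds hold for the last iterate.

**Our contributions.**

1. **Any noise selects the PSE.** In §3.1 we derive stickiness from accuracy alone. We also give a class of populations against which SPADE always learns the PSE and no algorithm can guarantee the NE.
2. **The path from NE to PSE.** In §3.2 we locate the iterates at every time and every noise level. The two sampling models of Anonymous (2026) are the endpoints of one curve.
3. **A sharp holding threshold.** In §3.3 we determine how long experiments must last for the NE to be restored. At the threshold, the limit is given by a mutual information.
4. **Minimax rates.** In §3.4 we prove matching bounds for both equilibria, in both $T$ and $s$. The PSE, usually regarded as the easier target, is statistically harder against a well-informed population.

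**Related work.** Bagwell (1995) showed that arbitrarily small observation noise destroys a first mover's advantage in pure-strategy equilibrium; van Damme & Hurkens (1997) recover it in mixed strategies. Theorem 1 is a learning counterpart of Bagwell's paradox. That a signal-to-noise ratio governs the response to an action goes back to Lucas (1972), and Maggi (1999) uses this to interpolate between leader and simultaneous-move outcomes. Fudenberg & Levine (1992) show that persistence restores commitment under imperfect monitoring. These are equilibrium analyses in which the leader knows its payoffs. Here the players do not, and the signal is their own vanishing exploration.

The closest learning result is by Zrnic et al. (2021). They show that update frequencies decide who leads in strategic classification, and that a slow zeroth-order learner reaches its Stackelberg point. Their agents observe the deployed model exactly. Jagadeesan et al. (2021) study agents who respond to a noisy copy of the model. Brown et al. (2022), Ray et al. (2022) and Hebbar & Langbort (2024) study prescribed dynamics with memory. Tang et al. (2026) study coupled exploration among the players themselves.

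For one-point learning with linear coupled constraints and no performativity, Tatarenko & Kamgarpour (2025) obtain a rate arbitrarily close to $t^{-1/4}$. The exponent $1/2$ in Theorem 5 is the classical zeroth-order one (Polyak & Tsybakov, 1990; Shamir, 2013). What we add there is the dependence on $s$ and the separation between the two equilibria.

## 2 PRELIMINARIES

Player $i\in[n]$ chooses $\theta_i\in\Omega_i\subset\mathbb R^d$ and pays $J_i(\xi_i;\theta)$. Write $\Omega=\prod_i\Omega_i$. The shared feasible set is $\mathcal X=\{\theta\in\Omega:g(\theta)\le0\}$, where $g(\theta)=\sum_ig_i(\theta_i)\in\mathbb R^m$. A population that believes the joint action to be $\delta\in\Omega$ generates data $\xi\sim\mathcal D(\delta)$. Define

$$f_i(\theta,\delta)=\mathbb E_{\xi\sim\mathcal D(\delta)}J_i(\xi_i;\theta),\qquad G_i=\nabla_{\theta_i}f_i,\qquad H_i=\nabla_{\delta_i}f_i,$$

$$F_\kappa(\theta)=\big(G_i(\theta,\theta)+\kappa H_i(\theta,\theta)\big)_{i\in[n]}.$$

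**Definition 1 (κ-equilibrium).** *For $\kappa\in[0,1]$, the point $\theta^\star(\kappa)\in\mathcal X$ satisfies $\langle F_\kappa(\theta^\star(\kappa)),\theta-\theta^\star(\kappa)\rangle\ge0$ for all $\theta\in\mathcal X$.*

At this point each player takes into account a fraction $\kappa$ of its influence on the data. The variational PSE and NE are $\theta^{\rm PSE}=\theta^\star(0)$ and $\theta^{\rm NE}=\theta^\star(1)$.

**Definition 2 (Populations).** *In round $r$ the players deploy $\psi^r\in\Omega$, and the population observes*
$$y^r=\psi^r+s\,w^r,$$
*where $w^r\sim N(0,I_{nd})$ is drawn afresh. It forms a belief $\delta^r\in\Omega$, a measurable function of $y^1,\dots,y^r$ and of anything the players have published. Data are then drawn from $\mathcal D(\delta^r)$, and player $i$ observes only $J_i(\xi_i^r;\psi^r)$. We single out two kinds.*

- *The **rational** population takes $\delta^r$ to be the conditional expectation of $\psi^r$ given its observations.*
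- *For $r\ge2$, let $\hat y^r$ be the mean of the $\lfloor r^{1/4}\rfloor$ signals preceding round $r$, and let $P_\Omega$ be Euclidean projection. A **band** population satisfies $\|\delta^r-P_\Omega\hat y^r\|\le\epsilon_r$ for some deterministic $\epsilon_r\to0$.*

The rational belief is defined by induction, because the law of $(\psi^r,y^1,\dots,y^r)$ depends only on earlier beliefs. At $s=0$ it equals $\psi^r$, which is the sampling model of SPADE-NE. Unless stated otherwise, $s\in(0,1]$.

### 2.1 Standing assumptions

**Assumption 1.** *Each $\Omega_i$ is compact and convex and contains a ball with center $p_i$ and radius $R_i>0$. Each $g_i$ is convex and differentiable, with bounded Jacobian on $\Omega_i$. Some point of $\Omega$ satisfies $g<0$. The communication matrix $A=(a_{ij})$ is symmetric and doubly stochastic, with second singular value below $1$.*

**Assumption 2.** *The map $F_0$ and the maps $(G_i(\cdot,\delta))_{i\in[n]}$, $\delta\in\Omega$, are $\mu$-strongly monotone on $\Omega$.*

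**Assumption 3.** *The functions $f_i$ and $G_i$ are $M$-Lipschitz on $\Omega\times\Omega$, and $\mathbb E_{\xi\sim\mathcal D(\delta)}J_i(\xi_i;\theta)^2\le V$ there.*

These hold in the setting of the PSE theorem of Anonymous (2026), and they suffice for §3.1. From §3.2 on we also use the following.

**Assumption 4.** *The full gradient $\nabla f_i$ is $M$-Lipschitz on $\Omega\times\Omega$, and $F_1$ is $\mu$-strongly monotone.*

This is somewhat stronger than that paper's NE hypothesis, which asks for smoothness of $\theta\mapsto f_i(\theta,\theta)$ only. It makes every $F_\kappa=(1-\kappa)F_0+\kappa F_1$, $\kappa\in[0,1]$, strongly monotone, so $\theta^\star(\kappa)$ exists and is unique. Adding the variational inequalities for two values of $\kappa$ shows that $\theta^\star$ is Lipschitz.

Since $\theta^\star(\kappa)$ minimizes a linear function over $\mathcal X$, Slater's condition gives $\lambda^\star(\kappa)\ge0$ with

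$$\langle F_\kappa(\theta^\star(\kappa)),\theta-\theta^\star(\kappa)\rangle+\langle\lambda^\star(\kappa),g(\theta)\rangle\ge0\qquad\forall\theta\in\Omega.\tag{1}$$

Inserting the Slater point bounds these multipliers uniformly in $\kappa$. As in SPADE, the players know a set $\Lambda=\{\lambda\ge0:\|\lambda\|\le\Lambda_{\max}\}$ containing them.

## 3 MAIN ALGORITHMS AND RESULTS

All our algorithms follow one template, started from $\theta^1\in\Omega$ and $\lambda_i^1=0$. In iteration $t$, player $i$ draws an independent direction $z_i^t$, uniform on the unit sphere, and sets

$$x_i^t=\Big(1-\frac{\sigma_t}{R_i}\Big)\theta_i^t+\frac{\sigma_t}{R_i}p_i,\qquad\psi_i^t=x_i^t+\sigma_tz_i^t.$$

It deploys $\psi_i^t$ for $\ell_t$ rounds and observes costs $Y_i^{t,1},\dots,Y_i^{t,\ell_t}$. With weights $\omega_{t,j}$ summing to $1$ and with $\eta_t=\gamma_t\sigma_t^2$, it updates

$$\begin{aligned}
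v_i^t&=\frac d{\sigma_t}\sum_{j=1}^{\ell_t}\omega_{t,j}Y_i^{t,j}z_i^t,\\
\theta_i^{t+1}&=P_{\Omega_i}\big[\theta_i^t-\eta_t\big(v_i^t+\nabla g_i(\theta_i^t)^\top\lambda_i^t\big)\big],\\
\lambda_i^{t+1}&=P_\Lambda\Big[\sum_ka_{ik}\lambda_k^t+\gamma_tg_i(\theta_i^t)\Big].
\end{aligned}$$

SPADE is the case $\ell_t=1$. Directions are kept secret unless we say otherwise.

Let $\sigma_0=\min\{1,R_1,\dots,R_n\}$. A deterministic choice of parameters is *admissible* if:

- $\gamma_t$ and $\sigma_t$ are positive and nonincreasing, $\sigma_1\le\sigma_0$, and $t\eta_t$ is nondecreasing;
- for some $L$, we have $\sum_j|\omega_{t,j}|\le L$, and $\ell_t\le L\ell_k$ whenever $t/2\le k\le t$.

The *slow schedule*, prescribed by Anonymous (2026), is $\gamma_t=\gamma_1t^{-1/4}$, $\sigma_t=\sigma_1t^{-1/4}$. The *fast schedule* is $\eta_t=2/(\mu t)$, $\sigma_t=\sigma_0t^{-1/4}$.

Constants $C$ may depend on $n$, $d$, the bounds in §2.1, $\eta_1$ and $L$, and on $\gamma_1,\sigma_1$ when the slow schedule is used. **They never depend on $s$, $t$ or $\kappa$.**

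Let $\mathcal F_t$ be the history before $z^t$ is drawn, and let $\bar v^t=\mathbb E[v^t\mid\mathcal F_t]$. For $z$ uniform on the unit sphere of $\mathbb R^d$ and an independent $w\sim N(0,I_d)$, define

$$\Gamma(c)=\mathbb E\big\|\mathbb E[z\mid\sqrt c\,z+w]\big\|^2.$$

This is the fraction of a perturbation's variance that can be recovered at signal-to-noise ratio $c$. It is continuous, with $\Gamma(0)=0$ and $\Gamma(\infty)=1$. Our main lemma says that the players take exactly this fraction of their influence into account.

**Lemma 1 (Mean of the estimator).** *Under Assumptions 1–4, with admissible parameters and the rational population,*
$$\mathbb E\|\bar v^t-F_{\kappa_t}(\theta^t)\|^2\le C(\gamma_t+\sigma_t^2),\qquad\kappa_t=\sum_{j=1}^{\ell_t}\omega_{t,j}\,\Gamma\!\left(\frac{j\sigma_t^2}{s^2}\right).$$

### 3.1 SPADE: Any noise selects the PSE

We begin with populations that need not be rational.

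**Theorem 1 (Accuracy implies stickiness).** *Suppose Assumptions 1–3 hold, and fix $s>0$. Run SPADE with the slow schedule against any population, and let $e_t=\mathbb E\|\delta^t-\psi^t\|^2$.*

*(a) If $e_t\to0$, then $\mathbb E\|\theta^t-\theta^{\rm PSE}\|^2\to0$.*

*(b) If $e_t=O(t^{-1/4})$, then $\mathbb E\|\theta^t-\theta^{\rm PSE}\|^2=O(t^{-1/4})$. This applies to the rational population and to the moving average $\delta^t=P_\Omega\hat y^t$.*

Thus the NE guarantee of SPADE-NE fails under arbitrarily small noise, even though $\delta^t-\psi^t\to0$. On the other hand, part (b) and Lipschitz continuity give SPADE's $O(T^{7/8})$ PSE-regret and violation bounds without a simulator.

**Proof idea.** A belief can correlate with $z_i^t$ only through the posterior mean of $z_i^t$, which has size $O(\sigma_t/s)$. This cancels the factor $1/\sigma_t$ in the estimator. The remaining bias relative to $F_0$ is $O((\sqrt{e_t}+\sigma_t)/s)$. See Appendix C. □

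Without further knowledge of the population, a different algorithm cannot avoid this outcome. The *frozen game* is obtained by replacing $\mathcal D(\cdot)$ with the constant $\mathcal D(\theta^{\rm PSE})$. It is not performative, and its unique variational equilibrium is $\theta^{\rm PSE}$. By an *algorithm* we mean any rule that chooses actions and announcements from its own randomness and all players' past costs.

**Theorem 2 (Only the PSE is robustly learnable).** *Suppose Assumptions 1–3 hold.*

*(a) SPADE with the fast schedule satisfies $\psi^t\to\theta^{\rm PSE}$ almost surely against every band population.*

*(b) Take any algorithm whose actions converge almost surely to the equilibrium of the frozen game when run in that game. For each $\alpha>0$ there is a band population against which its actions in the original game converge to $\theta^{\rm PSE}$ with probability at least $1-\alpha$.*

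### 3.2 SPADE: The path from NE to PSE

The limit jumps from the NE to the PSE as soon as $s>0$. A bound that is uniform in $s$ explains the jump.

**Theorem 3 (Crossover).** *Suppose Assumptions 1–4 hold. Run SPADE with the slow schedule against the rational population. Then, for all $t\ge1$ and $s\in(0,1]$,*
$$\mathbb E\left\|\theta^t-\theta^\star\!\big(\Gamma(\sigma_t^2/s^2)\big)\right\|^2\le Ct^{-1/4}.$$
*In particular, for fixed $\tau>0$ and $t=\lceil\tau s^{-4}\rceil$, the iterate tends in mean square to $\theta^\star(\Gamma(\sigma_1^2/\sqrt\tau))$ as $s\to0$.*

For $1\ll t\ll s^{-4}$, play appears to have converged to the NE. As the perturbations sink below the noise, it leaves and traverses the whole curve $\theta^\star(\cdot)$.

**Proof idea.** If the population knew the center $x^t$, a Taylor expansion would give Lemma 1. Its actual filtering problem involves the entire primal-dual state, but we need not solve it. The rational belief is at least as good as an explicit rule that estimates $x^t$ by a moving average and then denoises the perturbation. This comparison is sharp enough at every noise level. Finally, the iterates forget their past faster than $\kappa_t$ changes. See Appendices B and D. □

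### 3.3 SPADE-H: Holding the perturbations

Players can make an experiment visible by repeating it. SPADE-H uses the slow schedule with $\ell_t=\lceil ht^\beta\rceil$ and $\omega_{t,j}=1/\ell_t$, where $h>0$ and $\beta\ge0$. Let $I(c)$ be the mutual information, in nats, between $z$ and $\sqrt c\,z+w$.

**Theorem 4 (Holding threshold).** *Suppose Assumptions 1–4 hold, fix $s>0$, and put $c=h\sigma_1^2/s^2$. Against the rational population, SPADE-H converges in mean square to*
$$\theta^{\rm PSE}\ \text{ if }\beta<\tfrac12,\qquad\theta^\star\!\Big(1-\frac{2I(c)}c\Big)\ \text{ if }\beta=\tfrac12,\qquad\theta^{\rm NE}\ \text{ if }\beta>\tfrac12.$$

### 3.4 SPADE-P and SPADE-X: Optimal rates for both equilibria

Holding is a slow way to reach the NE, and waiting $s^{-4}$ rounds is a slow way to reach the PSE. Two variants remove these costs.

**SPADE-P** is SPADE with the fast schedule, except that each direction $z_i^t$ is published when it is used. Actions and costs are not published.

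**SPADE-X** plays each perturbation twice and extrapolates back to the moment before the population noticed it. By Lemma 2 below, there is $c_0>0$, depending only on $d$, such that $\Gamma(2c)\ge\frac32\Gamma(c)>0$ for $0<c\le c_0$. Set

$$\ell_t=2,\qquad\eta_t=\frac2{\mu t},\qquad\sigma_t=\min\{\sigma_0t^{-1/4},\sqrt{c_0}\,s\},\qquad c_t=\frac{\sigma_t^2}{s^2},$$

$$(\omega_{t,1},\omega_{t,2})=\frac{(\Gamma(2c_t),\,-\Gamma(c_t))}{\Gamma(2c_t)-\Gamma(c_t)}.$$

**Theorem 5 (Minimax rates).** *Let the population be rational.*

*(a) Under Assumptions 1–4, SPADE-P and SPADE-X respectively satisfy*
$$\mathbb E\|\theta^T-\theta^{\rm NE}\|^2\le\frac C{\sqrt T},\qquad\mathbb E\|\theta^T-\theta^{\rm PSE}\|^2\le C\min\Big\{1,\frac1{\sqrt T}+\frac1{s^2T}\Big\}.$$

*(b) There is a family of games satisfying Assumptions 1–4, with constants depending only on $n$ and $d$, for which the following holds. For all $T\ge1$ and $s\in[0,1]$, any estimate produced by an algorithm after $T$ rounds has worst-case mean squared error at least an absolute constant times $T^{-1/2}$ for the NE, and times $\min\{1,T^{-1/2}+1/(s^2T)\}$ for the PSE.*

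**Proof idea.** The weights of SPADE-X make $\kappa_t=0$ in Lemma 1. For the lower bound, costs separate $G$ from $H$ only when the belief differs from the action. A rational population's mean squared error is at most $s^2$ per coordinate, so the information available is $O(s^2T)$. At $s=0$ the PSE cannot be learned at all. See Appendix E. □

## 4 A COURNOT EXAMPLE

We illustrate the results in closed form; no simulations are reported. Two firms choose $\theta_i\in[0,10]$ subject to $\theta_1+\theta_2\le12$. Firm $i$ pays $(\theta_1+\theta_2-\xi)\theta_i$, where $\xi\sim N(30-\delta_1-\delta_2,1)$. Assumptions 1–4 hold for any mixing matrix as in Assumption 1, and

$$F_\kappa(\theta)_i=2(\theta_1+\theta_2)+(1+\kappa)\theta_i-30,\qquad\theta_i^\star(\kappa)=\frac{30}{5+\kappa}.$$

Here $d=1$, so $\Gamma(c)=\mathbb E\tanh^2(c+\sqrt c\,w)$. For small $s$, Theorem 3 says that each firm first settles near the Nash output $5$, with profit $50$. It then drifts to the stable output $6$, with profit $36$, although neither the algorithm nor the market has changed. With SPADE-P, outputs converge to $5$.

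**Conclusion.** The equilibrium learned from payoffs is determined by how much of the players' exploration the population can detect. Our analysis assumes Gaussian signals and a non-strategic population that acts on a point estimate. SPADE-X also needs to know $s$. Populations that shape their responses to influence the learners remain to be studied.

## A AUXILIARY LEMMAS

Admissibility makes $t\gamma_t=t\eta_t/\sigma_t^2$ and $t\sigma_t^2=t\eta_t/\gamma_t$ nondecreasing. Hence, for $k\le t$,

$$\max\Big\{\frac{\eta_k}{\eta_t},\frac{\gamma_k}{\gamma_t},\frac{\sigma_k^2}{\sigma_t^2}\Big\}\le\frac tk,\qquad\frac{\eta_1}t\le\eta_t\le\gamma_t.\tag{2}$$

Also $x^t,\psi^t\in\Omega$ and $\|x^t-\theta^t\|\le C\sigma_t$. Assumption 3 gives $\mathbb E[\|v^t\|^2\mid\mathcal F_t]\le C/\sigma_t^2$.

For $u\in\mathbb R^d$, let $\varphi(u)=\mathbb E[ze^{\langle u,z\rangle}]/\mathbb E[e^{\langle u,z\rangle}]$, and put $u_c=cz+\sqrt c\,w$. Since $\|z\|=1$, Bayes' rule gives $\mathbb E[z\mid u_c]=\varphi(u_c)$. Thus $\Gamma(c)=\mathbb E\|\varphi(u_c)\|^2$.

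**Lemma 2 (Posterior mean).** *With $C$ depending only on $d$:*

*(a) $\|\varphi(u)-\varphi(u')\|\le6d\,\|u-u'\|/(1+\|u\|)$ for all $u,u'$.*

*(b) $\mathbb E[c^2/(1+\|u_c\|)^2]\le C$ for all $c>0$.*

*(c) $|\Gamma(c')-\Gamma(c)|\le C(c'/c-1)$ for $c'\ge c>0$.*

*(d) $1-d/c\le\Gamma(c)\le\min\{1,(d+1)c\}$, and $\Gamma(c)/c\to1/d$ as $c\to0$.*

*(e) $\mathbb E[z\,\varphi(u_c)^\top]=\Gamma(c)I_d/d$.*

**Proof:** (a) The Jacobian $\nabla\varphi(u)$ is the covariance of $z$ under the law tilted by $e^{\langle u,z\rangle}$. Its norm is at most its trace, $1-\|\varphi(u)\|^2$.

Let $k=\|u\|>0$ and $q=\langle z,u\rangle/k$, and take expectations under the tilted law. For $d\ge2$, the density of $q$ is proportional to $(1-q^2)^{(d-3)/2}e^{kq}$. Integrating the derivative of $(1-q^2)^{(d-1)/2}e^{kq}$ over $[-1,1]$ gives
$$k\,\mathbb E[1-q^2]=(d-1)\mathbb Eq\le d-1.$$
This is trivially true for $d=1$ as well. Reflection gives $\mathbb Eq^-=\mathbb E[q^+e^{-2kq}]\le1/(2ek)$. Since $1-q\le1-q^2+2q^-$, we obtain $1-\|\varphi(u)\|\le1-\mathbb Eq\le d/k$. Therefore
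$$\|\nabla\varphi(u)\|\le\min\{1,2d/\|u\|\}\le3d/(1+\|u\|).$$
If $\|u-u'\|\le(1+\|u\|)/2$, integrate this bound along the segment. Otherwise use $\|\varphi(u)-\varphi(u')\|\le2$.

(b) If $\|w\|\le\sqrt c/2$, then $\|u_c\|\ge c/2$. The complementary event has probability at most $16\,\mathbb E\|w\|^4/c^2$. So the expectation is at most $4+16\,\mathbb E\|w\|^4$.

(c) We have $\|u_{c'}-u_c\|\le(c'/c-1)(c+\sqrt c\|w\|)\le(c'/c-1)(2c+\|u_c\|)$. Apply (a) and (b) to $|\Gamma(c')-\Gamma(c)|\le2\,\mathbb E\|\varphi(u_{c'})-\varphi(u_c)\|$.

(d) First, $1-\Gamma(c)=\mathbb E\|z-\varphi(u_c)\|^2\le\mathbb E\|z-u_c/c\|^2=d/c$. Next, $\|\varphi(u)\|\le\min\{1,\|u\|\}$ gives $\Gamma(c)\le\min\{1,c^2+dc\}$, and hence the upper bound. Finally, $\nabla\varphi(0)=I_d/d$, so $\varphi(u_c)/\sqrt c\to w/d$. For $c\le1$ the norm is dominated by $1+\|w\|$, which gives the limit.

(e) By symmetry the matrix commutes with every orthogonal matrix, so it is scalar. Its trace is $\Gamma(c)$ by the tower rule. □

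**Notation for one round.** Fix round $j$ of iteration $t$, with secret directions, and drop the index $t$. Let $\bar y$ be the mean of the first $j$ signals of this iteration, and let $\mathcal G$ be generated by $\mathcal F_t$ and those signals. Put
$$c=j\sigma^2/s^2,\qquad\rho_{t,j}=\max\{\sigma,s/\sqrt j\},\qquad u_i=c(\bar y_i-x_i)/\sigma.$$
The pairs $(z_i,u_i)$ are independent copies of $(z,u_c)$, and are independent of $\mathcal F_t$. Since $\bar y$ is a sufficient statistic,
$$\hat z_i:=\varphi(u_i)=\mathbb E[z_i\mid\mathcal G]=\mathbb E[z_i\mid\mathcal G,z_{-i}].$$
A population that also knew $\mathcal F_t$ would hold the belief $\delta^\circ=\mathbb E[\psi\mid\mathcal G]=x+\sigma\hat z\in\Omega$. For any $\mathcal G$-measurable $\delta\in\Omega$, define
$$S_i(\delta)=\frac d\sigma\,\mathbb E[f_i(\psi,\delta)z_i\mid\mathcal F_t].$$
If $\delta^{t,j}$ denotes the actual belief in this round, then $\bar v^t=\sum_j\omega_{t,j}S(\delta^{t,j})$.

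**Lemma 3 (Response to beliefs).** *Under Assumptions 1 and 3:*

*(a) $\|S(\delta)-S(\delta')\|^2\le C\rho_{t,j}^{-2}\,\mathbb E[\|\delta-\delta'\|^2\mid\mathcal F_t]$ for $\mathcal G$-measurable $\delta,\delta'\in\Omega$.*

*(b) $\|S(x)-F_0(\theta^t)\|\le C\sigma$.*

*(c) If Assumption 4 also holds, $\|S(\delta^\circ)-F_{\Gamma(c)}(\theta^t)\|\le C\sigma$.*

**Proof:** (a) Let $\Delta(\cdot)=f_i(\cdot,\delta)-f_i(\cdot,\delta')$ and $\psi'=(x_i,\psi_{-i})$. Lipschitz continuity of $G_i$ and of $f_i$ gives, respectively,
$$|\Delta(\psi)-\Delta(\psi')|\le M\sigma\|\delta-\delta'\|,\qquad|\Delta(\psi')|\le M\|\delta-\delta'\|.$$
The variable $\Delta(\psi')$ is determined by $\mathcal G$ and $z_{-i}$. Hence $\mathbb E[\Delta(\psi')z_i\mid\mathcal F_t]=\mathbb E[\Delta(\psi')\hat z_i\mid\mathcal F_t]$. By Cauchy–Schwarz,
$$\|S_i(\delta)-S_i(\delta')\|\le dM\Big(1+\frac{\sqrt{\Gamma(c)}}\sigma\Big)\,\mathbb E[\|\delta-\delta'\|^2\mid\mathcal F_t]^{1/2}.$$
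Lemma 2(d) gives $\sqrt{\Gamma(c)}/\sigma\le\sqrt{d+1}/\rho_{t,j}$, and $\rho_{t,j}\le1$.

(b) Write $f_i(\psi,x)=f_i(\psi',x)+\sigma\langle G_i(x,x),z_i\rangle+O(\sigma^2)$. The first term does not involve $z_i$. Now use $\mathbb Ez_i=0$, $\mathbb Ez_iz_i^\top=I_d/d$ and $\|x-\theta^t\|\le C\sigma$.

(c) Expand
$$f_i(\psi,\delta^\circ)=f_i(x,x)+\sigma\langle\nabla_\theta f_i(x,x),z\rangle+\sigma\langle\nabla_\delta f_i(x,x),\hat z\rangle+O(\sigma^2).$$
Multiply by $dz_i/\sigma$ and take conditional expectations. The other players' blocks vanish by independence. Lemma 2(e) leaves $G_i(x,x)+\Gamma(c)H_i(x,x)+O(\sigma)$. □

Write $\rho_t=\rho_{t,\ell_t}$. For an integer $1\le K\le t/2$, let $\hat x^t_K$ be the average, over iterations $t-K,\dots,t-1$, of each iteration's mean signal.

**Lemma 4 (Tracking the center).** *Suppose $\mathbb E\|\bar v^k\|^2\le B^2$ for all $k$, where $B\ge1$. Whether or not the directions are published,*
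$$\mathbb E\|\hat x^t_K-x^t\|^2\le C\big(\rho_t^2/K+K\eta_t\gamma_t+B^2K^2\eta_t^2\big).$$
*If $t\ge2$ and $\gamma_t\le1$, the choice $K=\min\{\lceil1/\gamma_t\rceil,\lfloor t/2\rfloor\}$ makes this at most $CB^2\rho_t^2(\gamma_t+\sigma_t^2)$.*

**Proof:** The mean signal of iteration $k$ equals $x^k$ plus an error with second moment $n\sigma_k^2+nds^2/\ell_k\le C\rho_t^2$. These errors are centered and independent, so their average contributes $C\rho_t^2/K$.

Fix $k\in[t-K,t-1]$, and let $q_l^2=\mathbb E\|\theta^l-\theta^k\|^2$ for $k\le l\le t$. Nonexpansiveness, conditioning on $\mathcal F_l$, and (2) give
$$q_{l+1}^2\le q_l^2+CB\eta_tq_l+C\eta_t\gamma_t.$$
Thus $Q=\max_lq_l$ satisfies $Q^2\le CBK\eta_tQ+CK\eta_t\gamma_t$, so $Q^2\le C(B^2K^2\eta_t^2+K\eta_t\gamma_t)$. Moreover, $\|x^k-x^t\|\le\|\theta^k-\theta^t\|+C(\sigma_k-\sigma_t)$, and (2) gives $\sigma_k-\sigma_t\le2K/t\le CK\eta_t$. This proves the first claim.

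The second follows from $K\le2/\gamma_t$ and $1/K\le\max\{\gamma_t,3/t\}\le C\gamma_t$. □

The next lemma combines primal and dual estimates like those of Anonymous (2026) into one potential. Fix $\kappa\in[0,1]$, with $\kappa=0$ unless Assumption 4 holds, and abbreviate $\theta^\star(\kappa),\lambda^\star(\kappa)$ to $\theta^\star,\lambda^\star$. Put
$$D_t=\|\theta^t-\theta^\star\|^2,\quad U_t=\sum_i\|\lambda_i^t-\lambda^\star\|^2,\quad W_t=D_t+\sigma_t^2U_t,\quad b^t=\bar v^t-F_\kappa(\theta^t).$$
The first three quantities are bounded by $C$.

**Lemma 5 (One-step recursion).** *Let $N_t=2\eta_t^2\|v^t\|^2-2\eta_t\langle v^t-\bar v^t,\theta^t-\theta^\star\rangle$. Then $\mathbb EN_t\le C\eta_t\gamma_t$ and*
$$W_{t+1}\le(1-\mu\eta_t)W_t+C\eta_t(\gamma_t+\sigma_t^2+\|b^t\|^2)+N_t.$$

**Proof:** The bound on $\mathbb EN_t$ follows from $\mathbb E\|v^t\|^2\le C/\sigma_t^2$.

Let $\bar\lambda^t$ be the mean dual variable, and let $\nu<1$ be the second singular value of $A$. Dual step $k$ differs from multiplication by $A$ by at most $C\gamma_k$. Since $\gamma_k\le(1+t-k)\gamma_t$ by (2),
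$$\sum_i\|\lambda_i^t-\bar\lambda^t\|\le C\sum_{k<t}\nu^{t-1-k}\gamma_k\le C\gamma_t.\tag{3}$$

Put $E_t=\sum_i\langle\lambda^\star-\lambda_i^t,g_i(\theta_i^t)\rangle$. Nonexpansiveness, double stochasticity and (3) give
$$U_{t+1}\le U_t-2\gamma_tE_t+C\gamma_t^2.\tag{4}$$

For the primal step, strong monotonicity and (1) give
$$\langle F_\kappa(\theta^t),\theta^t-\theta^\star\rangle\ge\mu D_t-\langle\lambda^\star,g(\theta^t)\rangle.$$
Convexity of $g_i$, the inequality $\langle\bar\lambda^t,g(\theta^\star)\rangle\le0$, and (3) give
$$\sum_i\langle\nabla g_i(\theta_i^t)^\top\lambda_i^t,\theta_i^t-\theta_i^\star\rangle\ge\sum_i\langle\lambda_i^t,g_i(\theta_i^t)\rangle-C\gamma_t.$$
Also $2|\langle b^t,\theta^t-\theta^\star\rangle|\le\mu D_t+\|b^t\|^2/\mu$. Expanding the squared distance after the primal update yields
$$D_{t+1}\le(1-\mu\eta_t)D_t+2\eta_tE_t+C\eta_t(\gamma_t+\|b^t\|^2)+N_t.$$
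Add $\sigma_t^2$ times (4). The terms in $E_t$ cancel because $\eta_t=\gamma_t\sigma_t^2$. Conclude using $\sigma_{t+1}\le\sigma_t$ and $\mu\eta_t\sigma_t^2U_t\le C\eta_t\sigma_t^2$. □

**Lemma 6 (After Chung, 1954).** *Suppose that, for $t\ge t_0$, real numbers $a_t$ satisfy $a_{t+1}\le(1-\mu\eta_t)a_t+\eta_t\zeta_t$, and $2/t\le\mu\eta_t\le1$.*

*(a) If $\zeta_t\to0$, then $\limsup a_t\le0$.*

*(b) If $t\zeta_t$ is positive and nondecreasing, then $a_t\le Q\zeta_t$ for $t\ge t_0$, where $Q=\max\{2/\mu,a_{t_0}/\zeta_{t_0}\}$.*

**Proof:** (a) For each $\epsilon>0$, eventually $a_{t+1}-\epsilon\le(1-\mu\eta_t)(a_t-\epsilon)$, and $\sum_t\eta_t=\infty$.

(b) By induction, $a_{t+1}\le Q\zeta_t(1-\mu\eta_t/2)\le Q\zeta_t(1-1/t)\le Q\zeta_{t+1}$. □

All our schedules meet the step-size condition with $t_0$ independent of $s$. When $\eta_t=2/(\mu t)$, we can take $t_0=2$.

## B MEAN OF THE ESTIMATOR: PROOF OF LEMMA 1

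Fix round $j$ of iteration $t$, and let $\delta$ be the rational belief.

**A crude bound.** The rational belief is at least as accurate as $\bar y$, so $\mathbb E\|\delta-\psi\|^2\le nds^2/j$. Hence $\mathbb E\|\delta-x\|^2\le C\rho_{t,j}^2$. Lemma 3(a,b) gives $\mathbb E\|S(\delta)\|^2\le C$, and summing with the weights gives $\mathbb E\|\bar v^t\|^2\le C$.

This proves the lemma when $\gamma_t>1$, and also when $t=1$, since $\gamma_1\ge\eta_1$. In the remaining cases, Lemma 4 supplies $\hat x$, a function of signals from earlier iterations, with
$$\mathbb E\|\hat x-x\|^2\le C\rho_t^2(\gamma_t+\sigma_t^2).$$

**Comparison with an explicit rule.** The population could use the estimate
$$\tilde\delta_i=\hat x_i+\sigma\varphi\big(c(\bar y_i-\hat x_i)/\sigma\big).$$
By Lemma 2(a),
$$\|\tilde\delta_i-\delta_i^\circ\|\le\|\hat x_i-x_i\|\Big(1+\frac{6dc}{1+\|u_i\|}\Big).$$
The first factor is $\mathcal F_t$-measurable, and the second is independent of $\mathcal F_t$. Lemma 2(b) therefore gives $\mathbb E\|\tilde\delta-\delta^\circ\|^2\le C\,\mathbb E\|\hat x-x\|^2$.

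Every square-integrable, $\mathcal G$-measurable $\delta'$ satisfies
$$\mathbb E\|\delta'-\psi\|^2=\mathbb E\|\delta'-\delta^\circ\|^2+\mathbb E\|\delta^\circ-\psi\|^2.$$
The rational belief is at least as accurate as $\tilde\delta$, so
$$\mathbb E\|\delta-\delta^\circ\|^2\le\mathbb E\|\tilde\delta-\delta^\circ\|^2\le C\rho_t^2(\gamma_t+\sigma_t^2).$$

**Combining the bounds.** Since $\rho_t\le\rho_{t,j}$, Lemma 3(a,c) gives
$$\mathbb E\|S(\delta)-F_{\Gamma(c)}(\theta^t)\|^2\le C(\gamma_t+\sigma_t^2).$$
The map $F_\kappa$ is affine in $\kappa$, and the weights sum to $1$. Minkowski's inequality and $\sum_j|\omega_{t,j}|\le L$ complete the proof. □

Rationality was used only through comparison with $\bar y$ and $\tilde\delta$. Neither rule requires knowledge of the cost functions.

## C SELECTION OF THE PSE

### C.1 Proof of Theorem 1

Take $\kappa=0$. Lemma 3(a,b), with $\rho_{t,1}\ge s$, gives for every population
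$$\|b^t\|^2\le C\sigma_t^2+Cs^{-2}\,\mathbb E[\|\delta^t-x^t\|^2\mid\mathcal F_t].\tag{5}$$
Hence $\mathbb E\|b^t\|^2\le Cs^{-2}(e_t+\sigma_t^2)$. Take expectations in Lemma 5. Parts (a) and (b) of Lemma 6 give the two convergence claims.

For the examples, (5) shows that Lemma 4 applies with $B=C/s$, whatever the population. With $K=\lfloor t^{1/4}\rfloor$ we have $\hat x^t_K=\hat y^t$, so $\mathbb E\|P_\Omega\hat y^t-\psi^t\|^2=O(t^{-1/4})$. This covers the moving average. Along its own run, the rational population is at least as accurate as $P_\Omega\hat y^t$. □

### C.2 Proof of Theorem 2

The mean of the $\lfloor t^{1/4}\rfloor$ noise vectors in $\hat y^t$ tends to zero almost surely, by Gaussian tails and Borel–Cantelli. We use this in both parts.

**(a)** Under the fast schedule, $\mathbb E\|\theta^{k+1}-\theta^k\|^2\le C\eta_k\gamma_k\le Ck^{-3/2}$. So $\sum_kk^{1/4}\|\theta^{k+1}-\theta^k\|^2$ is almost surely finite. By Cauchy–Schwarz,
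$$\max_{t-\lfloor t^{1/4}\rfloor\le k<t}\|\theta^k-\theta^t\|^2\le2\sum_{k\ge t/2}k^{1/4}\|\theta^{k+1}-\theta^k\|^2\to0.$$
Thus $\hat y^t-x^t\to0$ almost surely. A band population has $\|\delta^t-x^t\|\le\epsilon_t+\|\hat y^t-x^t\|$, and the right side is $\mathcal F_t$-measurable. By (5), $b^t\to0$ almost surely.

The series $\sum_tN_t$ converges almost surely. Indeed, the expectations of its nonnegative part and the variances of its martingale part each sum to at most $C\sum_t\eta_t\gamma_t<\infty$. Put $a_t=W_t+\sum_{k\ge t}N_k$. Lemma 5 gives, pathwise,
$$a_{t+1}\le(1-\mu\eta_t)a_t+\eta_t\,o(1).$$
Lemma 6(a) yields $W_t\to0$, and hence $\psi^t\to\theta^{\rm PSE}$.

**(b)** The construction is in the spirit of self-confirming equilibrium (Fudenberg & Levine, 1993). Run the algorithm in the frozen game, where beliefs have no effect. There $\chi_r=\|P_\Omega\hat y^r-\theta^{\rm PSE}\|\to0$ almost surely. By Egorov's theorem, there is a deterministic sequence $\epsilon_r\to0$ such that, with probability at least $1-\alpha$, we have $\chi_r\le\epsilon_r$ for all $r\ge2$.

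Define a band population by $\delta^r=\theta^{\rm PSE}$ if $r=1$ or $\chi_r\le\epsilon_r$, and $\delta^r=P_\Omega\hat y^r$ otherwise. In the original game it draws data from $\mathcal D(\theta^{\rm PSE})$ until the first round with $\chi_r>\epsilon_r$. The original and frozen runs can therefore be coupled to agree until that round. With probability at least $1-\alpha$, they agree forever. □

## D CROSSOVER AND HOLDING THRESHOLD

### D.1 Proof of Theorem 3

Since $\Omega$ is bounded, we may assume that $t$ exceeds a constant independent of $s$. Let $\kappa_k=\Gamma(\sigma_k^2/s^2)$, and apply Lemma 5 with the fixed target $\kappa=\kappa_t$. For $t-t^{7/8}\le k\le t$, Lemma 2(c) gives
$$|\kappa_k-\kappa_t|\le C\big(\sqrt{t/k}-1\big)\le Ct^{-1/8}.$$
Since $H_i$ is bounded, Lemma 1 implies $\mathbb E\|b^k\|^2\le Ct^{-1/4}$ on this window. Therefore
$$\mathbb EW_{k+1}\le(1-\mu\eta_k)\,\mathbb EW_k+C\eta_kt^{-1/4}.$$
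Iterate over the window, using $\eta_k\ge\eta_1t^{-3/4}$ and $W_k\le C$, to get
$$\mathbb EW_t\le C\exp(-\mu\eta_1t^{1/8}/2)+Ct^{-1/4}\le Ct^{-1/4}.$$
If $t=\lceil\tau s^{-4}\rceil$, then $\sigma_t^2/s^2\to\sigma_1^2/\sqrt\tau$ as $s\to0$. The last assertion follows from continuity of $\Gamma$ and $\theta^\star$. □

### D.2 Proof of Theorem 4

The parameters are admissible with $L=\lceil2^\beta\rceil$. In Lemma 1,
$$\kappa_t=\int_0^1\Gamma\big(\lceil\ell_tq\rceil\sigma_t^2/s^2\big)\,dq.$$
For $q\in(0,1]$, the argument of $\Gamma$ tends to $0$, $cq$ or $\infty$ according as $\beta<\frac12$, $\beta=\frac12$ or $\beta>\frac12$. By Lemma 2(c,d) and dominated convergence, $\kappa_t$ tends respectively to
$$\kappa_\infty=0,\qquad\kappa_\infty=\frac1c\int_0^c\Gamma(q)\,dq,\qquad\kappa_\infty=1.$$
With target $\kappa_\infty$, Lemma 1 gives $\mathbb E\|b^t\|^2\to0$. Lemmas 5 and 6(a) give mean square convergence to $\theta^\star(\kappa_\infty)$.

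It remains to evaluate the integral. Guo et al. (2005) prove that, for any random vector $z$ with finite second moment and an independent standard Gaussian $w$,
$$\frac d{dc}I(z;\sqrt c\,z+w)=\tfrac12\,\mathbb E\|z-\mathbb E[z\mid\sqrt c\,z+w]\|^2.$$
Here the right side is $(1-\Gamma(c))/2$, and $I(0)=0$. Thus $c^{-1}\int_0^c\Gamma=1-2I(c)/c$. □

## E MINIMAX RATES: PROOF OF THEOREM 5

### E.1 Upper bounds

**SPADE-X.** The step
$$\gamma_t=\frac{\eta_t}{\sigma_t^2}=\frac2\mu\max\Big\{\frac1{\sigma_0^2\sqrt t},\frac1{c_0s^2t}\Big\}$$
is nonincreasing. Since $c_t\le c_0$, we have $|\omega_{t,1}|\le3$ and $|\omega_{t,2}|\le2$. The parameters are therefore admissible, with $L=5$ and $\eta_1=2/\mu$ for every $s$.

The weights give $\kappa_t=0$. Lemmas 1 and 5 show that $\mathbb EW_t$ satisfies Lemma 6(b) with $\zeta_t=C(\gamma_t+\sigma_t^2)$. The constant $Q$ there is bounded uniformly in $s$, because $\gamma_2\ge\eta_2=1/\mu$. Hence $\mathbb EW_t\le C(t^{-1/2}+1/(s^2t))$. Also $W_t\le C$.

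**SPADE-P.** Observing $(y^t,z^t)$ is equivalent to observing $(x^t+sw^t,z^t)$. The direction $z^t$ is independent of $(\mathcal F_t,w^t)$. Hence $\delta^t=\bar x^t+\sigma_tz^t$, where $\bar x^t\in\Omega$ is the conditional mean of $x^t$ given $x^t+sw^t$ and the earlier observations.

In particular, $z^t$ is independent of $(\mathcal F_t,\bar x^t)$. Expanding $f_i$ at $(x^t,\bar x^t)$ gives
$$\bar v_i^t=\mathbb E\big[G_i(x^t,\bar x^t)+H_i(x^t,\bar x^t)\mid\mathcal F_t\big]+O(\sigma_t).$$
So $\bar v^t$ is bounded, and with target $\kappa=1$,
$$\mathbb E\|b^t\|^2\le C\sigma_t^2+C\,\mathbb E\|\bar x^t-x^t\|^2\le C(\gamma_t+\sigma_t^2).$$
The last step compares $\bar x^t$ with the estimator of Lemma 4; it is trivial if $t=1$ or $\gamma_t>1$. Lemmas 5 and 6(b) now give $\mathbb EW_t\le Ct^{-1/2}$. □

### E.2 Lower bounds

We use Le Cam's two-point method. Suppose two games have targets at distance $\Delta$, and the laws of the algorithm's observations have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In one of the games, any estimate then errs by at least $\Delta/2$ with probability at least $1/4$. Its mean squared error is at least $\Delta^2/16$.

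Take $\Omega_i=[-1,1]^d$, $g_i\equiv-1$ and $a_{ij}=1/n$, and let $J_i=\frac12\|\theta_i\|^2$ for $i\ne1$. The subscript $11$ denotes player 1's first coordinate. In the *null game*, $J_1=\frac12\|\theta_1\|^2+\xi$ with $\xi\sim N(0,1)$. Both of its equilibria are $0$.

**The term $1/(s^2T)$.** For $0<\epsilon\le1/4$, consider
$$J_1=\tfrac12\|\theta_1\|^2-\epsilon\theta_{11}+\xi,\qquad\xi\sim N(\epsilon\delta_{11},1).$$
Then $f_1=\frac12\|\theta_1\|^2-\epsilon(\theta_{11}-\delta_{11})$ and $\theta^\star(\kappa)_{11}=(1-\kappa)\epsilon$. The PSE is at distance $\epsilon$ from that of the null game.

Fix an algorithm, and take the belief maps that are rational for it in this game. Beliefs do not affect costs in the null game. We may therefore use the same maps there without changing the law of the algorithm's observations.

Let $P_\epsilon$ and $P_0$ be the two joint laws of the algorithm's randomness, the signals and the costs. The only conditional laws that differ are those of player 1's costs. These are unit-variance Gaussians whose means differ by $\epsilon(\psi_{11}^r-\delta_{11}^r)$. The chain rule and rationality give
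$$\mathrm{KL}(P_\epsilon\|P_0)=\frac{\epsilon^2}2\sum_{r=1}^T\mathbb E_\epsilon(\psi^r_{11}-\delta^r_{11})^2\le\frac{\epsilon^2}2\sum_{r=1}^T\mathbb E_\epsilon(\psi^r_{11}-y^r_{11})^2=\frac{\epsilon^2s^2T}2.$$
Choose $\epsilon=\min\{1/4,1/(s\sqrt T)\}$, read as $1/4$ when $s=0$. The worst-case error for the PSE is then at least $\epsilon^2/16$.

**The term $T^{-1/2}$.** This part is classical. With $\epsilon=T^{-1/4}$, take
$$J_1=\tfrac12\|\theta_1\|^2-\tfrac12\epsilon^2\sin(\theta_{11}/\epsilon)+\xi,\qquad\xi\sim N(0,1).$$
The Hessian in $\theta_1$ has eigenvalues in $[\frac12,\frac32]$. The PSE and NE coincide, with first coordinate $\epsilon q$, where $q=\frac12\cos q>\frac13$. Mean costs differ from those of the null game by at most $\epsilon^2/2$, so the relative entropy is at most $T\epsilon^4/8=1/8$. The worst-case error for either equilibrium is at least $T^{-1/2}/144$.

All these games satisfy Assumptions 1–4 with constants depending only on $n$ and $d$. Taking the larger of the two bounds for the PSE completes the proof. □
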